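\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\Bhat}{\widehat{\mathcal{B}}}
\newcommand{\Bstar}{\mathcal{B}^*}
\newcommand{\Khat}{\widehat{\mathcal{K}}}
\newcommand{\Kstar}{\mathcal{K}^*}
\newcommand{\Padm}{\mathcal{P}_{\mathrm{adm}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
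\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of Finite-Sample Hausdorff Bounds
for Regressions with MNAR Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If missing covariates are only known to lie in given intervals, the data
determine a set of least-squares coefficients. Dunias (2026) bounded the
Hausdorff distance between this set and its population counterpart for
bounded, sub-exponential and polynomial envelopes, with a different
concentration argument in each case. We derive all three bounds from one
short argument, with constants that are never larger. The mean distance is
bounded by replacing the observations one at a time with Gaussian vectors.
The deviation from the mean is a single scalar martingale, built directly on
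the non-convex empirical set. The only concentration result quoted is
Hoeffding's lemma for one bounded variable. The proof allows the
observed-data law to have atoms, and it removes the dimension from the
lower-order terms.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
\label{sec:intro}

A covariate is missing not at random (MNAR) when its absence may depend on
unobserved values \citep{Rubin1976}. Regression coefficients are then usually
not point identified, and a worst-case analysis reports all the coefficients
that some completion of the data could produce \citep{HorowitzManski2006}.
The question here is how far the sample version of this set lies from the
population version.

This is a question about averages of random sets. Their strong law is due to
\citet{ArtsteinVitale1975}, and \citet{NorkinWets2012} prove exponential
bounds for bounded sets. \citet{BeresteanuMolinari2008} and
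\citet{BeresteanuEtAl2011} brought random sets to partially identified
regression, and \citet{FankhauserPeled2026} obtain Hausdorff consistency in
conditional moment models. The results we reprove are the three finite-sample
bounds of \citet[Theorems~3.7, 3.9 and~3.11]{Dunias2026}.

The original proof convexifies the empirical moment set and then treats each
tail regime separately. Bounded envelopes are handled by symmetrization, the
Sudakov--Fernique inequality and McDiarmid's inequality. Sub-exponential
envelopes are handled by chaining, and polynomial envelopes by the
Fuk--Nagaev inequality of \citet{Marchina2021} for empirical processes. All
cases use Aumann's convexity theorem and the Shapley--Folkman--Starr theorem.
Each unbounded case needs two more tail estimates, one for the
convexification error and one for a random Lipschitz constant.

We keep the reduction to moment sets and support functions, and simplify the
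rest in three ways. First, we concentrate the Hausdorff distance of the
\emph{non-convex} set itself. Convexification and dimension then matter only
for its mean, which needs two moments, and the three regimes become three
Chernoff estimates for the same scalar martingale. Second, we bound the mean
by comparing a maximizer with an independent copy of itself. This replaces
symmetrization, Sudakov--Fernique and chaining. Third, we expand the normal
equations around the population coefficient, so that no bound on the
empirical envelope is needed.

The devices used have known origins. Lemma~\ref{lem:replace} is a centered
variant of the one-step lemma behind the vector-contraction inequality of
\citet{Maurer2016}, who extended a method of \citet{MeirZhang2003} in order to
avoid Gaussian comparison theorems. The martingale is that of
\citet{Yurinskii1974}, and the random rounding of a convex hull is that of
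\citet{Cassels1975}. The truncation in the polynomial case goes back to
\citet{FukNagaev1971}. General deviation inequalities for unbounded
differences are given by \citet{Rio2017}, \citet{MaurerPontil2021} and
\citet{MollenhauerFiedler2025}. We assume none of these results, and prove
what is needed directly.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:estimation} states
the bounds and recovers the original ones. The proofs are in
Appendix~\ref{app:proofs}.

\section{Mathematical formulation}
\label{sec:model}

\subsection{Observations and completions}

A complete record consists of covariates $X\in\R^p$, a response $Y\in\R$ and
a pattern $M\in\{0,1\}^p$. Its observed part $O$ retains $Y$, $M$ and those
$X_j$ with $M_j=0$. Fix non-empty compact intervals $I_1,\ldots,I_p$ and let
$I$ be their product. For $t\in I$, let $z(O,t)$ be the covariate vector in
which each missing $X_j$ is set to $t_j$. The possible completions form the
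box $\mathbf X=\{z(O,t):t\in I\}$. Put
\[
 R=\max_{z\in\mathbf X}\norm z,\qquad W=R^2+|Y|R,\qquad G=\E[|Y|R].
\]
Here $\norm\cdot$ is the Euclidean norm, or the Frobenius norm for matrices.
A subscript $i$ on a function of $O$ refers to the $i$th observation $O_i$.

Call $Z\in\R^{n\times p}$ admissible if its $i$th row lies in $\mathbf X_i$
for every $i$. With $Z$ ranging over the admissible matrices, define
\[
 \Bhat=\{(Z^TZ)^{-1}Z^T(Y_1,\ldots,Y_n)^T: Z^TZ\text{ invertible}\},
 \qquad
 \widehat\kappa=\min_Z\lambda_{\min}(Z^TZ/n).
\]

\subsection{Identified set and assumptions}

Let $P_{\mathrm{obs}}$ be the law of $O$. Let $\Padm$ consist of the laws of
$(X,Y,M)$ under which $O$ has law $P_{\mathrm{obs}}$ and $X\in\mathbf X$
almost surely. The next two assumptions are in force throughout.

\begin{assumption}[Sampling]
\label{ass:sampling}
$O_1,\ldots,O_n$ are independent with law $P_{\mathrm{obs}}$, and
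$\E W<\infty$.
\end{assumption}

\begin{assumption}[Population eigenvalue bound]
\label{ass:eigen}
For some $\kappa>0$ and all $P\in\Padm$,
$\lambda_{\min}(\E_P[XX^T])\ge\kappa$.
\end{assumption}

The identified set is
\[
 \Bstar=\{(\E_P[XX^T])^{-1}\E_P[XY]:P\in\Padm\}.
\]

\begin{remark}[The empirical eigenvalue]
\label{rem:kappa}
\citet{Dunias2026} also assumes that $P_{\mathrm{obs}}$ is non-atomic and that
$\widehat\kappa\ge\kappa$ almost surely. Taken literally, the second condition
cannot hold when $p\ge2$. Indeed, fix $t\in I$ and a unit vector $v$
orthogonal to some point in the support of $z(O,t)$. With positive probability
$(v^Tz(O_i,t))^2<\kappa$ for all $i$, and then $\widehat\kappa<\kappa$. The
original bounds should therefore be read on the event
$\{\widehat\kappa\ge\kappa\}$, where their proof applies. We keep
$\widehat\kappa$ explicit and assume nothing about it, which covers both
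readings.
\end{remark}

\section{Estimation of the identified set}
\label{sec:estimation}

\subsection{Moment sets and their expected distance}

Pairs $(\Sigma,\gamma)$, with $\Sigma$ symmetric of order $p$ and
$\gamma\in\R^p$, are viewed as $p\times(p+1)$ matrices. They form a Euclidean
space of dimension $d=p(p+1)/2+p$, which we identify with $\R^d$. Define
\[
 \mathbf W=\{(zz^T,zY):z\in\mathbf X\},\qquad
 \Khat=\frac1n\sum_{i=1}^n\mathbf W_i,\qquad
 \Kstar=\{\E_P[(XX^T,XY)]:P\in\Padm\},
\]
where the sum is a Minkowski sum. The map
$(\Sigma,\gamma)\mapsto\Sigma^{-1}\gamma$ sends $\Kstar$ onto $\Bstar$ and,
if $\widehat\kappa>0$, sends $\Khat$ onto $\Bhat$. The largest norm of a point
of $\mathbf W$ is
\[
 A=\sqrt{R^4+Y^2R^2}\le W.
\]

For non-empty bounded sets, not necessarily closed, write
\[
 \psi_C(u)=\sup_{c\in C}\ip uc,\qquad
 \dH(C,C')=\max\Bigl\{\sup_{c\in C}\dist(c,C'),\ \sup_{c\in C'}\dist(c,C)\Bigr\}.
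\]
The population moment set is convex simply because admissible laws can be
mixed.

\begin{proposition}[Population moment set]
\label{prop:support}
$\Kstar$ is non-empty, bounded and convex, and
$\psi_{\Kstar}(u)=\E\psi_{\mathbf W}(u)$ for every $u$.
\end{proposition}
\noindent\textit{Proof: Appendix~\ref{app:support}.}

Set
\[
 D=\dH(\Khat,\Kstar),\qquad
 \widehat\Lambda=\frac{\sqrt{1+G^2/\kappa^2}}{\widehat\kappa}.
\]
A bound involving $\widehat\Lambda$ is understood to be void when
$\widehat\kappa=0$.

\begin{proposition}[From moments to coefficients]
\label{prop:transport}
For every sample, $\dH(\Bhat,\Bstar)\le\widehat\Lambda D$ and
$\widehat\kappa\ge\kappa-D$.
\end{proposition}
\noindent\textit{Proof: Appendix~\ref{app:transport}.}

It remains to bound $D$. The dimension and the non-convexity of $\Khat$ enter
only through the following estimate.

\begin{proposition}[Expected distance]
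\label{prop:mean}
If $\sigma^2=\E A^2$ is finite, then
\[
 \E D\le\frac{(\sqrt{2\pi d}+2)\,\sigma}{\sqrt n}.
\]
\end{proposition}
\noindent\textit{Proof: Appendix~\ref{app:mean}.}

\subsection{Finite-sample Hausdorff bounds}

\begin{assumption}[Envelope]
\label{ass:envelope}
One of the following conditions holds.
\begin{enumerate}
\item[(a)] Bounded: $R\le M_X$ and $|Y|\le M_Y$ almost surely. In this case
put $L=\sqrt{M_X^4+M_X^2M_Y^2}$.
\item[(b)] Sub-exponential: $\norm W_{\psi_1}\le K_W$, that is,
$\E e^{W/K_W}\le2$.
\item[(c)] Polynomial: $K_q=(\E W^q)^{1/q}<\infty$ for some $q>2$. In this case
put $K_2=(\E W^2)^{1/2}$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Finite-sample bounds]
\label{thm:main}
Let $\delta\in(0,1)$ and $c_d=\sqrt{2\pi d}+2$. According to the case of
Assumption~\ref{ass:envelope}, let
\[
 r_n(\delta)=
 \begin{cases}
 \displaystyle
 L\left[\frac{c_d}{\sqrt n}+\sqrt{\frac{2\log(1/\delta)}n}\right]
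 &\text{in case (a)},\\[4mm]
 \displaystyle
 K_W\left[\frac{\sqrt2\,c_d}{\sqrt n}+2\sqrt{\frac{\log(1/\delta)}n}
   +\frac{\log(1/\delta)}n\right]
 &\text{in case (b)},\\[4mm]
 \displaystyle
 K_2\left[\frac{c_d}{\sqrt n}+2\sqrt{\frac{\log(3/\delta)}n}\right]
   +qK_q(3/\delta)^{1/q}n^{-1+1/q}
 &\text{in case (c)}.
 \end{cases}
\]
With probability at least $1-\delta$ we have $D\le r_n(\delta)$, and hence
\[
 \dH(\Bhat,\Bstar)\le\widehat\Lambda\,r_n(\delta)
 \qquad\text{and}\qquad
 \widehat\kappa\ge\kappa-r_n(\delta).
\]
\end{theorem}
\noindent\textit{Proof: Appendix~\ref{app:main}.}

Enlarging the constants gives the original statements.

\begin{corollary}[The bounds of Dunias]
\label{cor:original}
Put $x=\log(3/\delta)$, $\mu_q=2+\max(4/3,q/3)$ and
$\Lambda(a)=\sqrt{\kappa^{-2}+a^2\kappa^{-4}}$. Outside an event of
probability at most $\delta$, the inequality $\widehat\kappa\ge\kappa$ implies
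that $\dH(\Bhat,\Bstar)$ is at most the following, in the respective cases:
\begin{align*}
 \textup{(a)}\quad&
 L\,\Lambda(M_XM_Y)
 \left[\sqrt{\frac{2\log(1/\delta)}n}+\frac{c_d}{\sqrt n}
   +\frac{\sqrt d}n\right];\\[2mm]
 \textup{(b)}\quad&
 K_W\,\Lambda\bigl(K_W(\log2+x/n)\bigr)
 \Biggl[2\sqrt{\frac{x+3\log2+d\log3}n}\\
 &\qquad+4\sqrt{\frac{x+5\log2+d\log12}n}
   +\frac{3x+13\log2+d(\log3+2\log12)}n\\
 &\qquad+\frac{\sqrt d\log(6n/\delta)}n\Biggr];\\[2mm]
 \textup{(c)}\quad&
 \Lambda\Bigl(K_2\sqrt{1+(3-\delta)/(n\delta)}\Bigr)
 \Biggl[\frac{c_dK_2}{\sqrt n}+5\sqrt2K_2\sqrt{\frac xn}\\
 &\qquad+\{3\mu_q(K_q+K_2)+\sqrt d\,K_q\}(3/\delta)^{1/q}n^{-1+1/q}\Biggr].
\end{align*}
\end{corollary}
\noindent\textit{Proof: Appendix~\ref{app:original}.}

\begin{table}[ht]
\centering
\caption{Explicit dependence on $p$ and $n$. Factors involving $\delta$, $q$,
the eigenvalue bounds and the envelope constants are omitted.}
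\label{tab:orders}
\medskip
\begin{tabular}{lll}
\toprule
Envelope & \citet{Dunias2026} & Theorem~\ref{thm:main}\\
\midrule
Bounded & $pn^{-1/2}+pn^{-1}$ & $pn^{-1/2}$\\
Sub-exponential & $pn^{-1/2}+(p^2+p\log n)n^{-1}$ & $pn^{-1/2}+n^{-1}$\\
Polynomial & $pn^{-1/2}+pn^{-1+1/q}$ & $pn^{-1/2}+n^{-1+1/q}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
\label{sec:discussion}

Deleting one observation moves a Minkowski sum by at most that observation's
envelope, whether or not the sets are convex. This is why one martingale
serves all three regimes, and why the lower-order terms in the last column of
Table~\ref{tab:orders} do not involve $p$. The two conclusions of
Theorem~\ref{thm:main} also combine into a deterministic bound that needs no
empirical eigenvalue condition. If $r_n(\delta)<\kappa$, then with probability
at least $1-\delta$,
\[
 \dH(\Bhat,\Bstar)\le
 \sqrt{1+G^2/\kappa^2}\;\frac{r_n(\delta)}{\kappa-r_n(\delta)}.
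\]
The results of \citet{Dunias2026} on general estimating equations and on
Hadamard designs address separate questions and are not revisited here.

\appendix
\section{Proofs}
\label{app:proofs}

The suprema and infima defining $\psi_{\mathbf W}$ and the distances below can
be restricted to countable dense subsets of $I$, $I^n$ and $\Kstar$, so they
are measurable. Assumption~\ref{ass:eigen} makes $L$, $K_W$, $K_2$ and $K_q$
positive.

\subsection{Proof of Proposition~\ref{prop:support}}
\label{app:support}

A mixture of two laws in $\Padm$ lies in $\Padm$, so $\Kstar$ is convex. Under
any such law $(XX^T,XY)\in\mathbf W$ almost surely. Hence the points of
$\Kstar$ have norm at most $\E A$, and $\psi_{\Kstar}\le\E\psi_{\mathbf W}$.

Conversely, fix $u$, $\varepsilon>0$ and a dense sequence $(t_k)$ in $I$. Let
$z$ be the first of the vectors $z(O,t_k)$ for which
$\ip u{(zz^T,zY)}>\psi_{\mathbf W}(u)-\varepsilon$. The law of $(z,Y,M)$
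belongs to $\Padm$. Thus $\Kstar$ is non-empty and
$\psi_{\Kstar}(u)\ge\E\psi_{\mathbf W}(u)-\varepsilon$.\qed

\subsection{Proof of Proposition~\ref{prop:transport}}
\label{app:transport}

Take $(\widehat\Sigma,\widehat\gamma)\in\Khat$ and $(\Sigma,\gamma)\in\Kstar$,
and let $\Delta=(\widehat\Sigma-\Sigma,\widehat\gamma-\gamma)$. Then
$\lambda_{\min}(\widehat\Sigma)\ge\kappa-\norm\Delta$. The vector
$\beta=\Sigma^{-1}\gamma$ has norm at most $G/\kappa$. If $\widehat\kappa>0$,
then
\[
 \widehat\Sigma^{-1}\widehat\gamma-\beta
 =\widehat\Sigma^{-1}\Delta\begin{pmatrix}-\beta\\1\end{pmatrix},
 \qquad\text{so}\qquad
 \norm{\widehat\Sigma^{-1}\widehat\gamma-\beta}\le\widehat\Lambda\norm\Delta.
\]
Given either of the two pairs, the other can be chosen with
$\norm\Delta\le D+\varepsilon$, for any $\varepsilon>0$. Both claims
follow.\qed

\subsection{Proof of Proposition~\ref{prop:mean}}
\label{app:mean}

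Let $S=\mathbf W_1+\cdots+\mathbf W_n$ and write $nD=\max(F_+,F_-)$, where
\[
 F_+=\sup_{v\in S}\dist(v,n\Kstar),\qquad
 F_-=\sup_{v\in n\Kstar}\dist(v,S).
\]
Let $\E_i$ denote expectation given $O_1,\ldots,O_i$.

\begin{lemma}[Martingale decomposition]
\label{lem:martingale}
Let $F$ be one of $F_+$, $F_-$ and $nD$. There are variables $\eta_i$,
depending only on $O_1,\ldots,O_i$, such that
\[
 F-\E F=\sum_{i=1}^n(\eta_i-\E_{i-1}\eta_i),\qquad|\eta_i|\le A_i.
\]
In particular, $\operatorname{Var}F\le n\sigma^2$.
\end{lemma}

\begin{proof}
Define $F^{(i)}$ like $F$, with $\mathbf W_i$ replaced by $\{0\}$ in $S$. This
moves $S$ by at most $A_i$ in Hausdorff distance, so $|F-F^{(i)}|\le A_i$. Put
$\eta_i=\E_i[F-F^{(i)}]$. Since $F^{(i)}$ does not involve $O_i$, we have
$\eta_i-\E_{i-1}\eta_i=\E_iF-\E_{i-1}F$. These differences sum to $F-\E F$,
are orthogonal, and have variance at most $\E\eta_i^2\le\sigma^2$.
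\end{proof}

\begin{lemma}[Gaussian replacement]
\label{lem:replace}
Let $T\subset\R^d$ be finite and non-empty, and let $f:T\to\R$ be fixed. Let
$h$ be an integrable random function on $T$, with mean $\bar h$, such that
$|h(u)-h(v)|\le A\norm{u-v}$ for an integrable random variable $A\ge0$. If
$g\sim N(0,\mathrm{Id})$ is independent of $(h,A)$, then
\[
 \E\max_{u\in T}\{f(u)+h(u)-\bar h(u)\}
 \le\E\max_{u\in T}\{f(u)+\sqrt{2\pi}\,A\ip gu\}.
\]
\end{lemma}

\begin{proof}
Let $U$ be the maximizer on the left, with ties broken by a fixed order. Let
$V$ have the law of $U$ and be independent of $(h,A,g)$. Then
$\E f(U)=\E f(V)$ and $\E\bar h(U)=\E\bar h(V)=\E h(V)$. So the left side
equals
\begin{equation}
 \E\Bigl[\frac{f(U)+f(V)}2+h(U)-h(V)\Bigr]
 \le\E\Bigl[\frac{f(U)+f(V)}2+A\norm{U-V}\Bigr].
 \label{eq:twopoint}
\end{equation}
Let $U^*=U$ if $\ip g{U-V}\ge0$, and $U^*=V$ otherwise. Averaging over $g$
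alone gives
\[
 \E_gf(U^*)=\frac{f(U)+f(V)}2,\qquad
 \E_g\ip g{U^*}=\frac12\E_g|\ip g{U-V}|=\frac{\norm{U-V}}{\sqrt{2\pi}}.
\]
The right side of~\eqref{eq:twopoint} is therefore
$\E[f(U^*)+\sqrt{2\pi}\,A\ip g{U^*}]$, and $U^*\in T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
By Proposition~\ref{prop:support},
$\psi_S-\psi_{n\Kstar}=\sum_i(\psi_{\mathbf W_i}-\E\psi_{\mathbf W_i})$, and
$\psi_{\mathbf W_i}$ is $A_i$-Lipschitz. Fix a sign and a finite subset $T$ of
the unit ball containing $0$. Take standard Gaussian vectors $g_1,\ldots,g_n$,
independent of each other and of the sample. Apply Lemma~\ref{lem:replace} to
$h=\pm\psi_{\mathbf W_i}$ for $i=1,\ldots,n$ in turn, each time conditioning
on the other summands and taking their sum as $f$. Then let $T$ increase to a
dense subset of the ball. Monotone convergence gives, for either sign,
\begin{equation}
 \E\sup_{\norm u\le1}\pm\{\psi_S(u)-\psi_{n\Kstar}(u)\}
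 \le\sqrt{2\pi}\,\E\Bigl\lVert\sum_iA_ig_i\Bigr\rVert
 \le\sigma\sqrt{2\pi dn}.
 \label{eq:onesided}
\end{equation}
For convex $C$, separation gives
$\dist(v,C)=\sup_{\norm u\le1}\{\ip uv-\psi_C(u)\}$. The supremum
in~\eqref{eq:onesided} is thus $F_+$ for the plus sign, and
$\sup_{v\in n\Kstar}\dist(v,\conv S)$ for the minus sign.

A point $v\in\conv S$ is the mean of a sum $\sum_iw_i$ of random points
$w_i\in\mathbf W_i$, the sample being fixed. Drawing the $w_i$ independently
does not change this mean. It makes the mean of $\norm{\sum_iw_i-v}^2$ at most
$\sum_iA_i^2$, so $\dist(v,S)\le(\sum_iA_i^2)^{1/2}$. Hence both $\E F_+$ and
$\E F_-$ are at most $(\sqrt{2\pi d}+1)\sigma\sqrt n$.

Finally, put $\xi_\pm=F_\pm-\E F_\pm$. The variance bound in
Lemma~\ref{lem:martingale} gives
\[
 n\E D-\max(\E F_+,\E F_-)
 \le\E\max(\xi_+,\xi_-)=\tfrac12\E|\xi_+-\xi_-|\le\sigma\sqrt n.\qedhere
\]
\end{proof}

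\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $\phi(t)=e^t-1-t$. In case (b) we have $\E\phi(W/K_W)\le1$, and so
$\E W^2\le2K_W^2$. Thus $\sigma$ is at most $L$, $\sqrt2K_W$ and $K_2$ in the
three cases, and Proposition~\ref{prop:mean} bounds $\E D$ by the first term of
$r_n(\delta)$. By Proposition~\ref{prop:transport}, it remains to bound
$D-\E D$ by the other terms.

Take the $\eta_i$ of Lemma~\ref{lem:martingale} for $F=nD$. For
$b\in(0,\infty]$ let $\zeta_i=\min(\eta_i,b)$, so that
$|\zeta_i|\le A_i\le W_i$. We always have
$\E_{i-1}\zeta_i\le\E_{i-1}\eta_i$, and $\zeta_i=\eta_i$ when $W_i\le b$.
Therefore $F-\E F\le\sum_i(\zeta_i-\E_{i-1}\zeta_i)$ unless some $W_i$ exceeds
$b$. Suppose that constants $\lambda>0$ and $c$ satisfy
\begin{equation}
 \log\E_{i-1}e^{\lambda\zeta_i}-\lambda\E_{i-1}\zeta_i\le c
 \qquad\text{almost surely, for all }i.
 \label{eq:cumulant}
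\end{equation}
Successive conditioning and Markov's inequality then give
\begin{equation}
 \PP(F-\E F>s)\le e^{nc-\lambda s}+n\PP(W>b).
 \label{eq:chernoff}
\end{equation}
Since $\log y\le y-1$, the left side of~\eqref{eq:cumulant} is at most
$\E_{i-1}\phi(\lambda\zeta_i)$. In each case below we make the right side
of~\eqref{eq:chernoff} at most $\delta$, with $s/n$ equal to the remaining
terms of $r_n(\delta)$.

\textit{Case (a).} Take $b=\infty$ and $x=\log(1/\delta)$. Hoeffding's lemma
\citep{Hoeffding1963} states that
$\log\E e^{\lambda(\zeta-\E\zeta)}\le\lambda^2L^2/2$ whenever $|\zeta|\le L$.
As $A_i\le L$, we may take $c=\lambda^2L^2/2$. With $s=L\sqrt{2nx}$ and
$\lambda=s/(nL^2)$, we get $nc-\lambda s=-x$.

\textit{Case (b).} Take $b=\infty$, $x=\log(1/\delta)$ and
$1/\lambda=K_W\sqrt{n/x}+K_W$. Since $\lambda K_W\le1$, the power series of
$\phi$ gives $\phi(\lambda\zeta_i)\le\lambda^2K_W^2\,\phi(W_i/K_W)$. So we may
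take $c=\lambda^2K_W^2$. The value $s=2K_W\sqrt{nx}+K_Wx$ is at least
$n\lambda K_W^2+x/\lambda$, whence $nc-\lambda s\le-x$.

\textit{Case (c).} Take $x=\log(3/\delta)$, $b=K_q(3n/\delta)^{1/q}$ and
$1/\lambda=K_2\sqrt{n/x}+qb/x$. Then
\[
 n\PP(W>b)\le n\E[(W/b)^q]=e^{-x},\qquad q\lambda b\le x.
\]
Write $t=\lambda\zeta_i\le\lambda b$. If $t\le1$, then $\phi(t)\le t^2$. If
$t>1$, then $e^t\le(\zeta_i/b)e^{\lambda b}$, because $e^t/t$ increases on
$[1,\infty)$. Since $q>2$, this gives
$\phi(t)\le e^t\le e^{qt-1}\le(\zeta_i/b)^qe^{x-1}$. In either event,
\[
 \phi(\lambda\zeta_i)\le\lambda^2W_i^2+e^{x-1}(W_i/b)^q,
\]
so we may take $nc=n\lambda^2K_2^2+1/e$. The value $s=2K_2\sqrt{nx}+qb$ is at
least $n\lambda K_2^2+x/\lambda$. The right side of~\eqref{eq:chernoff} is
therefore at most $(e^{1/e}+1)e^{-x}<3e^{-x}=\delta$.\qed

\subsection{Proof of Corollary~\ref{cor:original}}
\label{app:original}

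If $\widehat\kappa\ge\kappa$, then $\widehat\Lambda\le\Lambda(G)$, and
$\Lambda$ is increasing on $[0,\infty)$. We compare with $r_n(\delta)$ term by
term. In case (a), it is enough that $G\le M_XM_Y$. In case (c), use
$G\le\E W\le K_2$, $2\le5\sqrt2$ and $q\le3\mu_q$. In case (b), Jensen's
inequality gives $G\le\E W\le K_W\log2$. Moreover,
\[
 2c_d^2\le8\pi d+16\le16(d\log12+5\log2),
\]
so the three terms of $r_n(\delta)/K_W$ are at most the second, first and
third terms of the bracket, respectively.\qed

\end{document}
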